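# High-Rate Puncturing of Arbitrary Linear Codes via Information Super-sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $S$-information super-set of a linear code is a multiset of coordinates that determines the codeword after any $S$ erasures. Deng, Ramkumar, and Raviv introduced this notion to count the workers in private polynomial computation with $S$ stragglers, and asked for bounds and constructions.

We prove that every linear code of dimension $k$ and relative distance $\delta$, over any field, has such a multiset of size $k+O(\theta\log(2+k/\theta))$, where $\theta=(S+1)/\delta$. For $S\ge2$, the excess over $k$ is optimal in the worst case up to an absolute constant. The method also shows that, for $0<\varepsilon\le1/2$, every linear code can be punctured to rate at least $1-\varepsilon$ while keeping its dimension and relative distance $\Omega(\delta\varepsilon/\log(1/\varepsilon))$. For binary codes and $1\le t\le k$, it determines the worst-case distortion of sparsifiers with $k+t$ coordinates up to a constant. These are existence results.

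For Reed–Muller codes over a fixed field, of any order $d$ and dimension $\lambda$, and for every $S$ below the minimum distance, we show that the minimum size is $(1+O(2^{-\sigma d}))\max\{\lambda,\theta\}$ for a constant $\sigma>0$. A randomized polynomial-time construction attains this bound.

**Index Terms.** Coded computing, information super-sets, puncturing, code sparsification, Reed–Muller codes.

## I. Introduction

A distributed computation is often delayed by a few slow machines. Coded computing [2], [3] arranges for the workers' results to form a codeword, so that slow workers can be treated as erasures. When every worker must run the same function, however, the designer cannot choose the code freely. The function dictates a long code, and the designer only decides which of its coordinates to compute.

Deng, Ramkumar, and Raviv [1] met this situation in polynomial computation under perfect subset privacy [4]. There the long code is a Reed–Muller code of dimension $\lambda$, and a choice of coordinates that tolerates $S$ stragglers is called an $S$-information super-set. They gave the lower bound $\lambda+S$ and several constructions, and left the general problem open. For binary codes of fixed order and fixed $S$, their general recursive bound is about $S\lambda$.

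Good punctured Reed–Muller codes are known for fixed degree [5] and over large fields [6], [7]. For arbitrary codes, the closest line of work is *code sparsification*, which asks for a few weighted coordinates that approximately preserve the weight of every codeword. For binary codes of dimension $k$ and constant error, Khanna, Putterman, and Sudan [8] obtained $k\operatorname{polylog}k$ coordinates. Basu, Kothari, Meka, and Tudose [9], building on Reis and Rothvoss [10], reduced this to $O(k)$. Oveis Gharan and Sahami [11] gave an unweighted, one-sided halving step for binary codes.

All of these sparsification bounds exceed $k$ by at least a constant factor. In coded computing, $k$ workers are needed even without stragglers. The quantity of interest is therefore the *excess* over $k$, which should be a small fraction of $k$.

We determine the worst-case excess over all linear codes, up to an absolute constant, whenever $S\ge2$. In effect, the Gilbert–Varshamov tradeoff can be realized inside every linear code, with the distance scaled by a constant times the relative distance of that code. The proof uses a potential function defined on random straggler patterns.

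We then show that Reed–Muller codes over a fixed field do much better than the worst case. As the order grows, they can be punctured (with repetitions) to rate $1-o(1)$ with asymptotically no loss of relative distance.

Section II states the problem and summarizes the results. Section III treats arbitrary codes, and Section IV removes repetitions and derives the result on sparsifiers. Section V treats Reed–Muller codes.

## II. Problem statement

### A. The computation model

In the scheme of [1], a user with data $\mathbf x$ keeps a random key $\mathbf z\in\mathbb F_q^m$ and uploads $\tilde{\mathbf x}=\mathbf x+\mathbf zG$, where $G$ is a public matrix. Worker $i$ stores $\tilde{\mathbf x}-\mathbf y_iG$ for some $\mathbf y_i\in\mathbb F_q^m$. Later, each worker applies a requested polynomial $F$ of degree at most $d$ to its data.

The responses are evaluations of $\mathbf y\mapsto F(\tilde{\mathbf x}-\mathbf yG)$. This function is a codeword of the Reed–Muller code $RM_q(d,m)$, and its value at $\mathbf z$ is $F(\mathbf x)$. Hence any choice of points that determines the codeword after $S$ erasures gives a scheme that tolerates $S$ stragglers [1, Thm. 4]. The choice does not affect the privacy, the key size, or the download cost.

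### B. Information super-sets

Let $\mathcal C$ be an $[n,k]$ linear code with minimum distance $d_{\min}$ and relative distance $\delta=d_{\min}/n$. An *information set* is a set of $k$ coordinates whose columns in a generator matrix are linearly independent.

For $w\in\mathbb R_{\ge0}^n$, $U\subseteq[n]$, and $c\in\mathcal C$, write
$$w(U)=\sum_{i\in U}w_i,\qquad w(c)=w(\operatorname{supp}c),\qquad \|w\|=w([n]).$$
We identify a multiset $T$ of coordinates with its vector of multiplicities. Thus $T(c)$ is the weight of $c$ on $T$.

**Definition 1** ([1, Def. 4]). A multiset $T$ is an *$S$-information super-set* for $\mathcal C$ if it contains an information set after any $S$ of its entries are removed. Equivalently, $T(c)\ge S+1$ for every nonzero $c\in\mathcal C$. The minimum size of such a multiset is denoted by $L(\mathcal C,S)$.

We allow any integer $S\ge1$. Two standard lower bounds serve as benchmarks.

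**Lemma 1.** *If $\mathcal C$ is defined over $\mathbb F_q$ and $S\ge2$, then*
$$L(\mathcal C,S)\ge k+\lfloor S/2\rfloor\log_q(2+2k/S).$$
*If $\mathcal C$ is invariant under a transitive group of coordinate permutations, then $L(\mathcal C,S)\ge(S+1)/\delta$ for every $S$.*

*Proof.* A super-set $T$ of size $N$ defines an $[N,k]$ code of distance at least $S+1$. The Singleton bound gives $N\ge k+S$, and the Hamming bound then gives
$$q^{N-k}\ge\binom N{\lfloor S/2\rfloor}\ge(2+2k/S)^{\lfloor S/2\rfloor}.$$
For the second claim, apply a uniformly random group element to a minimum-weight codeword. The resulting codeword $c$ satisfies $S+1\le\mathbb E\,T(c)=\delta N$. ∎

### C. Our contributions

Put $\theta=(S+1)/\delta$.

- Every linear code satisfies $L(\mathcal C,S)\le k+O(\theta\log(2+k/\theta))$, with a constant independent of the field (Corollary 1). For $S\ge2$, some binary codes require an excess of this order (Theorem 2).
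- For $0<t\le n$, every linear code has at most $k+t$ distinct coordinates that retain an $\Omega\big(t/(n\log(2+k/t))\big)$ fraction of the weight of every codeword. This holds for arbitrary coordinate weights (Theorem 3).
- For binary codes and $1\le t\le k$, the worst-case distortion of the best sparsifier with $k+t$ coordinates is $\Theta(\min\{k,(k/t)\log(2k/t)\})$ (Theorem 4).
- For fixed $q$ and $S<d_{\min}$, we determine $L(RM_q(d,m),S)$ with relative error exponentially small in $d$. In the range of the last row of Table I, and for $S\ge2$, we also determine the excess up to a constant (Theorem 5).

| Method | Restriction | Number of workers $N$ |
|---|---|---|
| Repetition [1] | None | $(S+1)\lambda$ |
| Lagrange coding [1, Thm. 3] | $q\ge N$ | $(\lambda-1)d+S+1$ |
| Recursion [1, Thm. 7] | $q=2$; shown for fixed $d,S$ and $m\to\infty$ | $(S+o(1))\lambda$ |
| Corollary 1 | None | $\lambda+O(\theta\log(2+\lambda/\theta))$ |
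| Theorem 5(a) | Fixed $q$; $S<d_{\min}$ | $(1+O(2^{-\sigma d}))\max\{\lambda,\theta\}$ |
| Theorem 5(b) | Fixed $q$, $\gamma<\frac12$, $\eta>0$; $d\le\gamma m(q-1)$; $\theta\le(1-\eta)\lambda$ | $\lambda+O(S\log(2+\lambda/S))$ |

*Table I. Workers needed in the scheme of [1], where $1\le d<m(q-1)$ and $\lambda=\dim RM_q(d,m)$.*

## III. Information super-sets for arbitrary linear codes

We prove a statement that controls all codeword weights at once and allows any starting information set.

**Theorem 1.** *Let $\mathcal C$ be an $[n,k]$ linear code over any field, let $I$ be an information set, let $\mu$ be a probability distribution on $[n]$, and let $\theta>0$. Put $g=1+\ln(1+k/\theta)$. There is a multiset $T\supseteq I$ such that*
$$|T|\le k+\theta\,(1+g^{1/3})^3\le k+8\theta g$$
*and $T(c)\ge\theta\mu(c)$ for all $c\in\mathcal C$.*

Taking $\mu$ uniform gives the following.

**Corollary 1.** *For every linear code and $\theta=(S+1)/\delta$,*
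$$L(\mathcal C,S)\le k+8\theta\big(1+\ln(1+k/\theta)\big).$$
*As $k/\theta\to\infty$, the excess is at most $(1+o(1))\,\theta\ln(k/\theta)$.*

### A. A potential on straggler patterns

We erase the chosen coordinates at random, and bias the distribution toward patterns that lose many dimensions and many symbols. If a symbol is often lost under the biased distribution, then adding it lowers the potential. If no symbol is often lost, then we will see that every codeword has large weight.

The weights $a_i$ in the next lemma will be needed in Section IV. We set $a_i=0$ outside $I$.

**Lemma 2.** *Let $I$ be an information set of $\mathcal C$, let $a_i>0$ for $i\in I$, let $\nu\in\mathbb R_{\ge0}^n$, and let $\varepsilon,p\in(0,1)$. Put*
$$t_0=\frac1{1-\varepsilon}\left(\frac1{p^2}\sum_{i\in I}\varepsilon^{a_i}+\frac{\|\nu\|\ln(1/\varepsilon)}{(1-p)^2}\right).$$

*(i) There is a multiset $X$ of elements of $\operatorname{supp}\nu$ such that $|X|\le t_0$ and $\nu(c)\le a(c)+X(c)$ for all $c\in\mathcal C$.*

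*(ii) If $\nu_i\le1$ for all $i$, there is a set $X\subseteq\operatorname{supp}\nu$ such that $|X|\le t_0$ and $\nu(c)\le a(c)+2X(c)$ for all $c\in\mathcal C$.*

*Proof.* Fix a generator matrix. For a list $A$ of coordinates, let $\kappa(A)$ be $k$ minus the rank of their columns. Let $U(A)\subseteq[n]$ consist of the coordinates whose columns lie outside the span of those columns.

Given a multiset $X$ of elements of $\operatorname{supp}\nu$, list the entries of $I$ followed by those of $X$. Erase entry $i$ of $I$ with probability $\varepsilon^{a_i}$ and each entry of $X$ with probability $\varepsilon$, all independently. Let $A$ be the list of survivors. For $\tau\ge0$, define
$$W(A)=p^{-\kappa(A)}e^{\tau\nu(U(A))},\qquad Z(X,\tau)=\mathbb E\,W(A)\ge1.$$
Let $\mathbb P^*$ be the law of $A$ reweighted by $W(A)/Z(X,\tau)$, and put $u_i=\mathbb P^*(i\in U(A))$. Finally, set
$$\beta=\frac{\ln(1/\varepsilon)}{1-p},\qquad \rho=p(1-p)(1-\varepsilon),\qquad \Phi(\tau)=\min_X\big\{\ln Z(X,\tau)+\rho|X|\big\}.$$
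For $0\le\tau\le\beta$, the minimum may be restricted to the finitely many $X$ with $\rho|X|\le\ln Z(\emptyset,\beta)$.

*Step 1: at a minimizer, no symbol is often lost.* Add a copy of $i\in\operatorname{supp}\nu$ to $X$. This never increases $\kappa$ or enlarges $U$. If the copy survives and $i\in U(A)$, then $\kappa$ drops by one. Hence
$$Z(X+i,\tau)\le Z(X,\tau)\big(1-(1-\varepsilon)(1-p)u_i\big).\tag{1}$$
If $u_i>p$, this lowers $\ln Z$ by more than $\rho$. Thus every minimizer, at every $\tau\in[0,\beta]$, satisfies
$$u_i\le p\qquad\text{for all }i\in\operatorname{supp}\nu.\tag{2}$$

*Step 2: a minimizer is small.* At $X=\emptyset$, the value of $\kappa$ is the number of erased entries of $I$. Therefore
$$\Phi(0)\le\sum_{i\in I}\ln\big(1+\varepsilon^{a_i}(p^{-1}-1)\big)\le\frac{1-p}{p}\sum_{i\in I}\varepsilon^{a_i}.$$
On $[0,\beta]$, the function $\Phi$ is a minimum of finitely many smooth functions, so it is Lipschitz. At an interior point where it is differentiable, its derivative equals that of any function attaining the minimum. By (2), this derivative is
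$$\partial_\tau\ln Z(X,\tau)=\sum_i\nu_iu_i\le p\|\nu\|.$$
From now on let $\tau=\beta$, and let $X$ be a minimizer. Since $Z\ge1$,
$$\rho|X|\le\Phi(\beta)\le\Phi(0)+p\beta\|\nu\|,$$
which gives $|X|\le t_0$.

*Step 3: every codeword has large weight.* Fix $c\in\mathcal C$. Obtain $A'$ from $A$ by removing all entries in $\operatorname{supp}c$. By independence, $A'$ has the law of $A$ conditioned on the erasure of all such entries. That event has probability $\varepsilon^{a(c)+X(c)}$, so
$$Z\ge\varepsilon^{a(c)+X(c)}\,\mathbb E\,W(A').\tag{3}$$

Since $c$ vanishes on $A'$, it vanishes on every coordinate spanned by $A'$. Hence $U(A')\supseteq U(A)\cup\operatorname{supp}c$. Also $\kappa(A')\ge\kappa(A)$, and therefore
$$W(A')\ge W(A)\,e^{\beta\nu(\operatorname{supp}c\,\setminus\, U(A))}.$$
Jensen's inequality under $\mathbb P^*$, together with (2), gives
$$\mathbb E\,W(A')\ge Z\exp\Big(\beta\sum_{i\in\operatorname{supp}c}\nu_i(1-u_i)\Big)\ge Z\,\varepsilon^{-\nu(c)}.$$
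Combining this with (3) yields $a(c)+X(c)\ge\nu(c)$, which proves (i).

For (ii), let $X$ range over subsets of $\operatorname{supp}\nu$. In the definition of $W$, replace $\nu$ by the vector $\nu^X$ that equals $\nu$ outside $X$ and zero on $X$. Adding an element to $X$ only decreases $\nu^X$, so (1) and (2) hold for all $i\in\operatorname{supp}\nu^X$. Steps 2 and 3 use only these coordinates. They give $|X|\le t_0$ and $\nu^X(c)\le a(c)+X(c)$. The claim follows from $\nu(c)\le\nu^X(c)+X(c)$. ∎

*Proof of Theorem 1.* Apply Lemma 2(i) with $a_i=1$, $\nu=\theta\mu$, and $\varepsilon=\theta/(k+\theta)$. Then
$$\frac{k\varepsilon}{1-\varepsilon}=\theta,\qquad \frac{\ln(1/\varepsilon)}{1-\varepsilon}=(1+\theta/k)\ln(1+k/\theta)\le g.$$
Thus $|X|\le\theta/p^2+\theta g/(1-p)^2$. For $p=1/(1+g^{1/3})$, this equals $\theta(1+g^{1/3})^3$, which is at most $8\theta g$ because $g\ge1$. Take $T=I+X$. ∎

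**Remark 1.** The factor $p^{-\kappa(A)}$ is the random-cluster weight of Fortuin and Kasteleyn [12]. Selecting coordinates by a potential is familiar from spectral sparsification [13]. Step 3 plays the role that flipping by a codeword plays in [9], [11], but it uses no group structure.

**Remark 2.** The proof uses only rank, span, and the fact that the zero set of a codeword is closed under span. Hence Theorem 1 holds for every matroid, with complements of flats in place of supports. Minimum super-sets without repetitions are the fault-tolerant matroid bases of Bentert, Fomin, Golovach, and Morelle [14], whose general size bound is $(S+1)k$.

### B. Optimality

**Theorem 2.** *For all integers $M,h\ge1$ and $S\ge2$, there is a binary linear code with dimension $k=Mh$ and relative distance $1/(2M)<\delta\le1/M$ such that*
$$L(\mathcal C,S)\ge k+\frac\theta8\log_2(2+k/\theta),\qquad\text{where }\theta=(S+1)/\delta.$$

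*Proof.* Take the direct sum of $M$ binary simplex codes with parameters $[2^h-1,h,2^{h-1}]$. Its relative distance lies in the stated interval, so $M(S+1)\le\theta<2M(S+1)$. A super-set for the sum restricts to a super-set for each summand. By Lemma 1, its excess is at least $M\lfloor S/2\rfloor\log_2(2+2h/S)$. Now use $\lfloor S/2\rfloor\ge(S+1)/4$ and $k/\theta\le h/S$. ∎

**Remark 3.** For one simplex code and $1\ll S\ll k$, Corollary 1 gives excess $(2\ln2+o(1))S\log_2(k/S)$. This is asymptotically within a factor $1.39$ of the Gilbert–Varshamov bound.

For a fixed field and constant $\delta$, adding independent random coordinates to an information set gives the same order. That method fails when $\delta$ is small. For a direct sum of $k$ equal repetition codes and $S=1$, it needs $\Omega(k\log k)$ samples by the coupon collector bound, whereas Corollary 1 gives $O(k)$.

## IV. Puncturing without repetitions

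We now select distinct coordinates and allow them to carry arbitrary weights. For a set $T$, let $w_T$ equal $w$ on $T$ and zero elsewhere.

**Theorem 3.** *Let $\mathcal C$ be an $[n,k]$ linear code over any field, let $w\in\mathbb R_{>0}^n$, and let $0<t\le n$. There is a set $T\subseteq[n]$ of size at most $k+t$, containing an information set, such that*
$$w_T(c)\ge\frac{t}{192\,n\ln\big(32(1+k/t)\big)}\,w(c)\qquad\text{for all }c\in\mathcal C.$$

*Proof.* Let $h(i)=\lfloor\log_2w_i\rfloor$ and $E_j=\{i:h(i)=j\}$. Choose an information set $I$ greedily, in order of nonincreasing weight. Then $I_j=\{i\in I:h(i)\ge j\}$ is an information set for the restriction of $\mathcal C$ to $\{i:h(i)\ge j\}$. Put
$$\varepsilon=\frac t{32(k+t)},\qquad \alpha=\frac t{16\,n\ln(1/\varepsilon)}\le1.$$

For each nonempty $E_j$, apply Lemma 2(ii) to this restriction, with information set $I_j$ and
$$p=\tfrac12,\qquad a_i=1+h(i)-j,\qquad \nu=\alpha\mathbf 1_{E_j}.$$
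We obtain sets $X_j\subseteq E_j$. Since $\varepsilon\le1/2$, their total size is at most
$$8\sum_j\sum_{i\in I_j}\varepsilon^{1+h(i)-j}+8\alpha n\ln(1/\varepsilon)\le16k\varepsilon+\frac t2\le t.$$
Moreover, every $c\in\mathcal C$ satisfies
$$\alpha\,|E_j\cap\operatorname{supp}c|\le\sum_{i\in I_j\cap\operatorname{supp}c}(1+h(i)-j)+2X_j(c).$$

Let $X=\bigcup_jX_j$ and $T=I\cup X$. Multiply the last inequality by $2^j$ and sum over $j$. Since $\sum_{r\ge0}(1+r)2^{-r}=4$, we get
$$\frac\alpha2\,w(c)\le4w_I(c)+2w_X(c)\le6w_T(c).$$
This is the claimed bound. ∎

Unit weights and $t=\varepsilon k$ give the following.

**Corollary 2.** *For $0<\varepsilon\le1/2$, every linear code of relative distance $\delta$ has a puncturing with the same dimension, rate at least $1-\varepsilon$, and relative distance $\Omega(\delta\varepsilon/\log(1/\varepsilon))$. The implied constant is absolute.*

Next we bound weights from both sides. For graphs, an approximation by a spanning tree and a few extra edges is called an *ultrasparsifier* [15], [16]. We determine the corresponding tradeoff for binary codes.

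Let $\Delta(k,t)$ be the infimum of all $\Delta$ with the following property. For every binary linear code of dimension $k$ and all weights $w\ge0$, there are weights $w'\ge0$, supported on at most $k+t$ coordinates, such that
$$w(c)\le w'(c)\le\Delta\,w(c)\qquad\text{for every codeword }c.$$

**Theorem 4.** *For integers $1\le t\le k$,*
$$\Delta(k,t)=\Theta\Big(\min\Big\{k,\ \frac kt\log\frac{2k}t\Big\}\Big).$$

*Proof.* For the upper bound we use [9, Thm. 1.5 and Rem. 1.6]. It states that for every binary linear code of dimension $k$ and all $w\ge0$, there are weights $v\ge0$ on $n'=O(k)$ coordinates with $\frac12w(c)\le v(c)\le\frac32w(c)$ for every codeword $c$.

Restrict the code to $\operatorname{supp}v$. If $n'\le t$, take $w'=2v$. Otherwise, Theorem 3 gives a set $T$ of at most $k+t$ coordinates with
$$v_T(c)\le v(c)\le O\big((k/t)\log(2k/t)\big)\,v_T(c),$$
and we take $w'$ to be a suitable multiple of $v_T$.

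The bound $O(k)$ follows by using only the greedy information set $I$ for $v$. The heaviest coordinate in the support of a nonzero codeword is spanned by members of $I$ that are at least as heavy. One of them must lie in that support, so $v_I(c)\ge v(c)/n'$.

For the lower bound we may assume $t<k/4$, since $\Delta\ge1$. Take the simplex code with uniform weights, scaled so that $w(c)=1$ for all $c\ne0$, and suppose that $w'$ achieves distortion $\Delta$. The restriction to $\operatorname{supp}w'$ has dimension $k$ and at most $2^t$ syndromes. Averaging over nonzero codewords gives $\|w'\|\le2\Delta$. Hence at least $k/2$ coordinates of $\operatorname{supp}w'$ have weight at most $4\Delta/k$.

Let $r=\lceil2t/\log_2(k/t)\rceil\le t$. The number of $r$-subsets of these coordinates is at least
$$(k/(2t))^r>(k/t)^{r/2}\ge2^t.$$
Two of them share a syndrome, so their symmetric difference is a nonzero codeword of the restriction. Thus $1\le8r\Delta/k$, and $\Delta\ge k/(8r)$ is the required bound. ∎

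## V. Information super-sets for Reed–Muller codes

Fix $q$ throughout this section, and let $1\le d<m(q-1)$. Let $\lambda$ be the dimension of $RM_q(d,m)$, and write $d=b(q-1)+a$ with $0\le a<q-1$. The relative distance is $\delta=(q-a)q^{-b-1}$ [17], so
$$q^{-b-1}<\delta\le q^{-b}.$$
As before, $\theta=(S+1)/\delta$.

Corollary 1 pays at least $1/\delta$ extra workers per straggler. The next theorem shows that Reed–Muller codes avoid this cost until $S$ approaches $\delta\lambda$.

**Theorem 5.** *Let $L=L(RM_q(d,m),S)$.*

*(a) There are $K,\sigma>0$, depending only on $q$, such that for all $d,m$ and $1\le S<d_{\min}$,*
$$\max\{\lambda,\theta\}\le L\le(1+K2^{-\sigma d})\max\{\lambda,\theta\}.$$

*(b) For $0<\gamma<1/2$ and $0<\eta<1$, there is $K'=K'(q,\gamma,\eta)$ such that for all $d\le\gamma m(q-1)$ and $S\ge1$,*
$$L\le\max\Big\{\lambda+K'S\ln(2+\lambda/S),\ \Big\lceil\frac\theta{1-\eta}\Big\rceil\Big\}.$$
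*If also $S\ge2$ and $\theta\le(1-\eta)\lambda$, then $L-\lambda=\Theta_{q,\gamma,\eta}(S\log(2+\lambda/S))$.*

*In both parts, a randomized algorithm produces a super-set meeting the upper bound with probability at least $2/3$, in time polynomial in the output size.*

For example, binary computations of degree $d$ with $\lambda\ge2^{d+1}$ tolerate $\lfloor\lambda/2^d\rfloor-1$ stragglers with $(1+O(2^{-\sigma d}))\lambda$ workers.

To prove the theorem, we choose an information set that, together with any additional points, meets every light polynomial in nearly the expected number of places. Heavy polynomials are handled by the additional points alone.

### A. Counting light polynomials

Let $\mu(f)$ be the fraction of points of $\mathbb F_q^m$ at which $f$ is nonzero, and define
$$\mathcal B_j=\{f\in RM_q(d,m):\mu(f)\le q^{-j}/16\}.$$
Then $\mathcal B_{b+1}=\{0\}$. Put $D=d/(q-1)$, and for $0\le j\le b$ let
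$$\lambda_j=\dim RM_q\big(d-j(q-1),\,m-j\big),\qquad \gamma_j=\frac{D-j}{m-j}.$$
Since $D<m$, the sequence $\gamma_j$ is decreasing.

**Lemma 3.** *For $0\le j<b$, we have $q\lambda_{j+1}\le\min\{1,2\gamma_j\}\,\lambda_j$.*

*Proof.* Choose uniformly a monomial in $m-j$ variables with individual degrees below $q$ and total degree at most $d-j(q-1)$. Let $\pi_e$ be the probability that its first exponent is $e$. Then
$$\pi_0\ge\dots\ge\pi_{q-1}=\lambda_{j+1}/\lambda_j,$$
so $\pi_{q-1}\le1/q$. The mean of the first exponent is at least $\pi_{q-1}q(q-1)/2$. By symmetry among the variables, it is at most $\gamma_j(q-1)$. ∎

The following lemma adapts to $\mathbb F_q$ the derivative method of Kaufman, Lovett, and Porat [18], as refined for binary codes in [19], [20].

**Lemma 4.** *There is $K_1=K_1(q)$ such that $\ln|\mathcal B_j|\le K_1(j+1)\lambda_j$ for $0\le j\le b$.*

*Proof.* For a $j$-dimensional subspace $V$, let $f_V(y)=\sum_{v\in V}f(y+v)$. Choose coordinates in which $V$ is spanned by the first $j$ axes. The summation kills each reduced monomial unless its first $j$ exponents all equal $q-1$. Thus, for fixed $V$, there are at most $q^{\lambda_j}$ possible functions $f_V$.

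Fix $f\in\mathcal B_j$ and a point $y$, and choose $V$ uniformly. Any other point lies in $y+V$ with probability at most $q^{j-m}$. Hence
$$\Pr\big(f_V(y)\ne f(y)\big)\le q^j\mu(f)\le1/16.$$

Choose $s=\lceil6+(j+1)\log_2q\rceil$ independent subspaces $V_1,\dots,V_s$. Call $y$ *bad for $f$* if $f_{V_i}(y)\ne f(y)$ for at least half of the indices $i$. This has probability at most $2^s16^{-s/2}\le q^{-j-1}/64$. By Markov's inequality and averaging, we can fix the subspaces so that at least half of the members of $\mathcal B_j$ have at most a $q^{-j-1}/32$ fraction of bad points.

Suppose that two such members $f,f'$ have the same $s$ sums. They agree at every point that is bad for neither, so $f-f'\in\mathcal B_{j+1}$. It follows that
$$|\mathcal B_j|\le2q^{s\lambda_j}|\mathcal B_{j+1}|.$$
Iterating gives $\ln|\mathcal B_j|=O_q\big(\sum_{i=j}^b(i+1)\lambda_i\big)$. By Lemma 3, $\lambda_i\le2^{j-i}\lambda_j$, and the claim follows. ∎

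### B. The construction

Write $\mathbb F_q=\{\omega_0,\dots,\omega_{q-1}\}$. The points $(\omega_{e_1},\dots,\omega_{e_m})$ with $\sum_i e_i\le d$ form an information set [21], and so does every translate of this set. We merge random translates by the swap rounding of Chekuri, Vondrák, and Zenklusen [22].

Given an integer $N\ge\lambda$, proceed as follows.

1. Choose $\lambda$ independent uniform translates, and give each weight $1/\lambda$.
2. Take two of the current sets $J,J'$, with weights $\alpha,\alpha'$. While they differ, choose $y\in J\setminus J'$ and $y'\in J'\setminus J$ such that $J-y+y'$ and $J'-y'+y$ are both information sets. Such a pair exists by symmetric basis exchange. With probability $\alpha/(\alpha+\alpha')$ replace $J'$ by $J'-y'+y$, and otherwise replace $J$ by $J-y+y'$.
3. When the two sets coincide, merge them and add their weights. Repeat Step 2 until one information set $I$ remains.
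4. Output the multiset $T$ consisting of $I$ and $N-\lambda$ independent uniform points.

There are at most $\lambda^2$ exchanges, each found by linear algebra. The running time is therefore polynomial in $N$.

**Lemma 5.** *For every $f\in RM_q(d,m)$ and $0<\eta<1$,*
$$\Pr\big(T(f)\le(1-\eta)N\mu(f)\big)\le e^{-\eta^2N\mu(f)/4}.$$

*Proof.* Put $s=\eta/2$ and $\xi=1-e^{-s}$. Let $x$ be the weighted average of the indicator vectors of the current sets, and let $x^0$ be its initial value.

An exchange moves $x$ by a mean-zero multiple of $\mathbf 1_y-\mathbf 1_{y'}$. The function $\prod_{z\in\operatorname{supp}f}(1-\xi x_z)$ is concave in this direction, and its final value is $e^{-sI(f)}$. Consequently,
$$\mathbb E\big[e^{-sI(f)}\mid x^0\big]\le e^{-\xi x^0(f)}.$$

The variable $x^0(f)$ is a sum of $\lambda$ independent variables in $[0,1]$, each with mean $\mu(f)$. By convexity, $\mathbb E\,e^{-\xi x^0(f)}\le\exp\big(-(1-e^{-\xi})\lambda\mu(f)\big)$. Each point from Step 4 contributes a further factor $1-\xi\mu(f)$. Since $\xi\ge1-e^{-\xi}\ge s-s^2$, we obtain
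$$\mathbb E\,e^{-sT(f)}\le e^{-(s-s^2)N\mu(f)}.$$
Markov's inequality completes the proof. ∎

**Lemma 6.** *There is $K_2=K_2(q)$ with the following property. Let $\ell\in\{0,\dots,b+1\}$, $0<\eta<1$, and $S\ge1$. Suppose that*
$$\eta^2\lambda\ge K_2(j+1)q^j\lambda_j\qquad\text{for all }\ell\le j\le b,\tag{4}$$
*and that*
$$N\ge\max\Big\{\frac\theta{1-\eta},\ \lambda+K_2\,q^\ell S\ln(2+\lambda/S)\Big\}.\tag{5}$$
*Then $T$ is an $S$-information super-set with probability at least $2/3$.*

*Proof.* First let $f\in\mathcal B_j\setminus\mathcal B_{j+1}$, where $\ell\le j\le b$. Since $\mu(f)\ge\delta$, condition (5) gives $S<(1-\eta)N\mu(f)$. Also $\mu(f)>q^{-j-1}/16$. By Lemma 5 and (4),
$$\Pr(T(f)\le S)\le\exp\big(-K_2(j+1)\lambda_j/(64q)\big).$$
Take $K_2\ge64q(K_1+2)$. By Lemma 4 and $\lambda_j\ge1$, the probability that some nonzero $f\in\mathcal B_\ell$ has $T(f)\le S$ is at most $\sum_{j\ge0}e^{-2(j+1)}<1/6$.

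For the remaining polynomials, condition on $I$. Only those with $I(f)\le S$ can fail. A polynomial is determined by its values on $I$, so their number is at most
$$q^S\binom{\lambda+S}S\le\big(eq(1+\lambda/S)\big)^S.$$
If $f\notin\mathcal B_\ell$, the expected number of points from Step 4 in its support is at least
$$M=(K_2/16)\,S\ln(2+\lambda/S).$$
For large $K_2$ we have $M\ge2S$, so the Chernoff bound gives probability at most $e^{-M/8}$ for at most $S$ such points. A union bound gives total failure probability below $1/6$ once $K_2$ is large enough in terms of $q$. ∎

### C. Proof of Theorem 5

Translations act transitively on $\mathbb F_q^m$ and preserve the code. Thus all the lower bounds follow from Lemma 1 and $L\ge\lambda$.

For (b), we have $\gamma_j\le\gamma$, so Lemma 3 gives $q^j\lambda_j\le(2\gamma)^j\lambda$. Choose $\ell_0=\ell_0(q,\gamma,\eta)$ such that $K_2(j+1)(2\gamma)^j\le\eta^2$ for all $j\ge\ell_0$. Lemma 6 with $\ell=\min\{\ell_0,b+1\}$ proves the claim.

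For (a), put $\Lambda=\max\{\lambda,\theta\}$. All implied constants below depend only on $q$.

*Case 1: $D\ge0.6m$.* The ratio $\lambda/q^m$ is the probability that $m$ independent uniform elements of $\{0,\dots,q-1\}$ have sum at most $d$. By Hoeffding's inequality, it is at least $1-e^{-m/50}$. Since $S<d_{\min}$, the whole space $\mathbb F_q^m$ is a super-set. Its size is $(1+O(e^{-m/50}))\lambda$, which suffices because $m>D$.

*Case 2: $D<0.6m$.* For $j\ge D/2$ we have $\gamma_j\le3/7$. Lemma 3 therefore gives
$$q^j\lambda_j\le(6/7)^{j-\lceil D/2\rceil}\lambda\qquad\text{for }\lceil D/2\rceil\le j\le b.$$
Hence (4) holds with
$$\ell=\lceil3D/4\rceil,\qquad \eta^2=K_2(D+1)(6/7)^{D/4-1}.$$
If $D$ exceeds a suitable constant, then $\eta\le1/2$, and the first term in (5) is at most $(1+2\eta)\Lambda$.

For the second term, note that $S\le\delta\Lambda$ and that $S\ln(2+\Lambda/S)$ increases with $S$. Therefore
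$$q^\ell S\ln(2+\lambda/S)\le q^\ell\delta\ln(2+1/\delta)\,\Lambda=O(Dq^{-D/4})\,\Lambda.$$
Rounding $N$ up costs at most $1\le\delta\Lambda$. All three relative errors are exponentially small in $d$, as required.

If $D$ is below that constant, take $\ell=b+1$ and $\eta=1/2$. Then (4) is vacuous and (5) holds with $N=O(\Lambda)$, which is absorbed in $K$. ∎

## VI. Conclusion

For $S\ge2$, the worst-case number of extra workers needed to compute a codeword despite $S$ stragglers is $\Theta(\theta\log(2+k/\theta))$, where $\theta=(S+1)/\delta$. The same argument punctures every linear code to high rate and gives order-optimal ultrasparsifiers for binary codes. For Reed–Muller codes of growing order over a fixed field, with $S<d_{\min}$, the minimum size of an information super-set is asymptotic to $\max\{\lambda,\theta\}$.

Our proof for arbitrary codes does not give a polynomial-time algorithm, because its potential sums over all erasure patterns. We also have not determined the leading constant in Corollary 1, or the order of the excess $L-\lambda$ for Reed–Muller codes with $d$ near or above $m(q-1)/2$.
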